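\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\newcommand{\C}{\mathbb{C}}
\newenvironment{smallbmatrix}{\left[\begin{smallmatrix}}{\end{smallmatrix}\right]}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\title{A short proof of stability for a class of distributed\\ port-Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $D$ be a closed densely defined Hilbert space operator, let $G,R,H$ be bounded and nonnegative with $R$ and $H$ uniformly positive, and let $A=\begin{smallbmatrix}-G&-D^*\\ D&-R\end{smallbmatrix}$. We give a short proof of the result of Gernandt and Hinsen that the semigroup generated by $AH$ is exponentially stable if $D^*$ is onto, and strongly stable if $\ker G\cap\ker D=\{0\}$. Both statements come from a single energy estimate, and no spectral stability criterion is used.
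\end{abstract}

\section{Introduction}

Transmission lines, gas pipes and networks built from them can be modeled as distributed port-Hamiltonian (pH) systems, see \cite{JacZ12,EggK18}. Often only one of the two physical variables is uniformly damped, and the energy balance alone does not show that solutions decay.

This note concerns the system class of Gernandt and Hinsen \cite{GerH24}. For vanishing inputs it reads
\begin{align}
\label{eq:ph}
\dot z(t)=AHz(t),\qquad A=\begin{bmatrix}-G&-D^*\\ D&-R\end{bmatrix},\qquad \dom A=\dom D\times\dom D^*.
\end{align}
Here $D$ is closed and densely defined, $G$ is bounded and nonnegative, and $R$ and $H$ are bounded and uniformly positive. The Hamiltonian $H$ need not be block diagonal. The main stability theorem \cite[Proposition~2.9]{GerH24} states:\footnote{All statement numbers and comments concerning \cite{GerH24} refer to the arXiv version of November 2023. We have not compared it with the journal version.}
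\begin{itemize}
\item[(a)] if $D^*$ is onto, then $AH$ generates an exponentially stable semigroup;
\item[(b)] if $\begin{smallbmatrix}G\\ D\end{smallbmatrix}$ is injective, then $A$ generates a strongly stable semigroup.
\end{itemize}

Our contribution is a short proof of (a) and (b), which also gives (b) for $AH$. The idea is that $A$ becomes self-adjoint when its second row changes sign. Differentiating the quadratic form of this self-adjoint operator along a solution shows that
\begin{align}
\label{eq:intro}
t\,\|\dot z(t)\|^2\leq c\,\|\dot z(0)\|\big(\|z(0)\|+\|\dot z(0)\|\big),
\end{align}
with $c$ independent of $D$ and $G$. Thus all solutions that start in the range of $A$ decay. This is (b) if the range is dense, and it is (a) if $A$ is boundedly invertible.

The argument in \cite{GerH24} reduces to the case that $H$ is the identity, $G=0$ and $R$ is scalar, and it estimates the four entries of the resolvent. It then invokes the Gearhart--Pr\"uss--Huang theorem, the characterization of stability by Lyapunov inequalities and the Arendt--Batty--Lyubich--V\~u theorem. Two other proofs of exponential decay are close to our setting. Both are stated for $G=0$, block diagonal $H$ and $D$ with closed range, and so they do not cover (b). Waurick \cite{Wau26a}, following \cite{Tro15,DohIW24}, combines a Helmholtz decomposition, a Schur complement and a frequency dependent change of variables with the Gearhart--Pr\"uss theorem. He also admits non-self-adjoint $R$, see Remark~\ref{rem:ext}. Egger, Kurz and L\"oscher \cite{EggKL24}, building on \cite{EggK18}, work in the time domain. They construct a primitive of the solution by Brezzi's lemma and add a small cross term to the energy. Then they use a splitting along a kernel and a Poincar\'e inequality to show that the modified energy is equivalent to the original one and that it decays. For strong stability under partial damping, with closed range and compactness assumptions, see \cite{Wau26b}, which again uses the Arendt--Batty--Lyubich--V\~u theorem.

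Two ideas in our proof are known. Viewing a solution as the time derivative of another solution is taken from \cite{EggK18,EggKL24}. The quadratic form is, up to a factor, the \emph{mixed potential} of Brayton and Moser \cite{BraMo64}, who combined it with the squared time derivative to obtain Lyapunov functions for circuits; see \cite{BraMi64} for transmission lines. We observe that for \eqref{eq:ph} this combination yields \eqref{eq:intro} with no further hypothesis. The reason is that the derivative of the mixed potential contains only $\dot z$, whereas the derivative of the cross term in \cite{EggKL24} also contains $z$. Consequently, the estimate needs no Poincar\'e inequality, no splitting and no equivalent Lyapunov norm, and it serves for both (a) and (b).

In Section~\ref{sec:stab} we prove (a) and (b) as Proposition~\ref{prop:main}. Afterwards we characterize both kinds of stability and treat nontrivial kernels. Section~\ref{sec:TL} applies this to transmission line networks. The power balance and the interconnection results of \cite{GerH24} are independent of the stability theorem and are not revisited.

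\section{Stability of the system class}
\label{sec:stab}

Let $X_1,X_2$ be real or complex Hilbert spaces and $Z:=X_1\times X_2$. The setting of \cite{GerH24} is $X_1=X_2$. Nonnegative operators are understood to be self-adjoint. Throughout, $A$ is given by \eqref{eq:ph} and the following is assumed.
\begin{itemize}
\item[(A1)] $D:X_1\supseteq\dom D\to X_2$ is closed and densely defined.
\item[(A2)] $G$ and $R$ are bounded nonnegative operators in $X_1$ and $X_2$, and $\langle Rv,v\rangle\geq r_0\|v\|^2$ holds on $X_2$ for some $r_0>0$.
\item[(A3)] $H$ is self-adjoint, and $m\|z\|^2\leq\langle Hz,z\rangle\leq M\|z\|^2$ holds on $Z$ for some $m,M>0$.
\end{itemize}
The scalar product $\langle x,y\rangle_H:=\langle Hx,y\rangle$ induces an equivalent norm $\|\cdot\|_H$ on $Z$.

\begin{definition}
A strongly continuous semigroup $(T(t))_{t\geq0}$ is \emph{strongly stable} if $T(t)x\to0$ as $t\to\infty$ for every $x$. It is \emph{exponentially stable} if $\|T(t)\|\leq ce^{-\alpha t}$ for some $c,\alpha>0$ and all $t\geq 0$.
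\end{definition}

From semigroup theory we need only the following basic facts, see \cite[Corollary~II.3.17, Lemma~II.1.3, Propositions~II.1.8 and~V.1.7]{EngN00}.

\begin{proposition}
\label{prop:basic}
Let $B$ be closed and densely defined in a Hilbert space, with $B$ and $B^*$ dissipative. Then $B$ generates a contraction semigroup $(T(t))_{t\geq0}$. For $z_0\in\dom B$ one has $\frac{d}{dt}T(t)z_0=BT(t)z_0=T(t)Bz_0$, and $\dom B^2$ is dense in $\dom B$ in the graph norm. If $\|T(t)\|<1$ for some $t$, then the semigroup is exponentially stable.
\end{proposition}

The proof rests on two properties of $A$. The first is the dissipation identity
\begin{align}
\label{eq:dis}
\re\langle Aw,w\rangle=-\langle Gu,u\rangle-\langle Rv,v\rangle\leq-r_0\|v\|^2,\qquad w=(u,v)\in\dom A.
\end{align}
The second follows from $D^{**}=D$ and the self-adjointness of the bounded operators $G$ and $R$:
\begin{align}
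\label{eq:sym}
JA=\begin{bmatrix}-G&-D^*\\ -D&R\end{bmatrix}\quad\text{is self-adjoint, where } J:=\diag(I_{X_1},-I_{X_2}).
\end{align}
In particular, $A$ is closed and $A^*=JAJ$ is dissipative. With respect to $\langle\cdot,\cdot\rangle_H$, the operator $AH$ and its adjoint $A^*H$ are therefore dissipative. Hence $AH$ generates a semigroup $(T(t))_{t\geq0}$ of contractions for $\|\cdot\|_H$.

The next lemma is the key step.

\begin{lemma}
\label{lem:decay}
Let $z_0\in\dom(AH)$ and $x_0:=AHz_0$. Then for all $t\geq0$
\begin{align}
\label{eq:decay}
t\,\|T(t)x_0\|_H^2\leq 2\sqrt{M/m}\,\|x_0\|_H\|z_0\|_H+\frac{2}{mr_0}\|x_0\|_H^2.
\end{align}
\end{lemma}
\begin{proof}
Both sides are continuous in the graph norm of $z_0$, so let $z_0\in\dom (AH)^2$. Then $z(t):=T(t)z_0$ and $x(t):=T(t)x_0$ satisfy $\dot z=AHz=x$ and $\dot x=AHx$. Let $x_2$ and $q$ be the second components of $x$ and $Hx$. By \eqref{eq:dis} and \eqref{eq:sym}, respectively,
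\begin{align}
\tfrac{d}{dt}\|x\|_H^2&=2\re\langle AHx,Hx\rangle\leq-2r_0\|q\|^2,\label{eq:one}\\
\tfrac{d}{dt}\langle Jx,Hz\rangle&=\tfrac{d}{dt}\langle JAHz,Hz\rangle=2\re\langle Jx,Hx\rangle=2\|x\|_H^2-4\re\langle x_2,q\rangle.\label{eq:two}
\end{align}
Since $4|\langle x_2,q\rangle|\leq m\|x\|^2+\frac4m\|q\|^2\leq\|x\|_H^2+\frac4m\|q\|^2$, these combine to
\[
\|x\|_H^2\leq\frac{d}{dt}\Big(\langle Jx,Hz\rangle-\frac{2}{mr_0}\|x\|_H^2\Big).
\]
Integrate over $[0,t]$. Because $\|x\|_H$ and $\|z\|_H$ are nonincreasing, the left-hand side gives at least $t\|x(t)\|_H^2$, and $|\langle Jx,Hz\rangle|\leq\|x\|\|Hz\|\leq\sqrt{M/m}\,\|x_0\|_H\|z_0\|_H$ holds at both endpoints.
\end{proof}

It remains to find out how large $\ran(AH)=\ran A$ is. The kernel formula below also appears in \cite[Lemma~2.6]{GerH24}.

\begin{lemma}
\label{lem:ker}
If $w_n=(u_n,v_n)\in\dom A$ is a bounded sequence with $Aw_n\to0$, then $v_n$, $Gu_n$ and $Du_n$ tend to zero. Moreover,
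\[
(\ran A)^\perp=\ker A=\ker\begin{smallbmatrix}G\\ D\end{smallbmatrix}\times\{0\}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:dis}, $v_n\to0$ and $\|Gu_n\|^2\leq\|G\|\langle Gu_n,u_n\rangle\to0$. The second row of $A$ then gives $Du_n\to0$. Applied to constant sequences, this proves the nontrivial inclusion in the formula for $\ker A$. Finally, $(\ran A)^\perp=\ker(JAJ)=J\ker A=\ker A$.
\end{proof}

We can now prove the stability theorem.

\begin{proposition}
\label{prop:main}
Assume {\rm (A1)--(A3)}.
\begin{itemize}
\item[\rm (a)] If $D^*$ is onto, then $AH$ generates an exponentially stable semigroup.
\item[\rm (b)] If $\begin{smallbmatrix}G\\ D\end{smallbmatrix}$ is injective, then $AH$ generates a strongly stable semigroup.
\end{itemize}
\end{proposition}
\begin{proof}
(b) By Lemma~\ref{lem:ker}, $\ran(AH)$ is dense. By Lemma~\ref{lem:decay}, the contractions $T(t)$ tend to zero pointwise on this dense set, hence on $Z$.

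(a) By the open mapping theorem, there is $c>0$ such that each $u\in\dom D$ equals $D^*v$ for some $v$ with $\|v\|\leq c\|u\|$. Then $\|u\|^2=\langle Du,v\rangle$ gives $\|u\|\leq c\|Du\|$. So Lemma~\ref{lem:ker} shows that $\ran(AH)$ is dense and that no sequence of unit vectors satisfies $Aw_n\to0$. The latter implies $\|z_0\|_H\leq c_1\|AHz_0\|_H$ on $\dom(AH)$ for some $c_1>0$. Now \eqref{eq:decay} gives $t\|T(t)x_0\|_H^2\leq c_2\|x_0\|_H^2$ with a constant $c_2$ on a dense set, hence on $Z$. Thus $T(t)$ is a strict contraction for $\|\cdot\|_H$ once $t>c_2$, and Proposition~\ref{prop:basic} applies.
\end{proof}

This completes the proof of \cite[Proposition~2.9]{GerH24}. The rest of the note collects further consequences of the two lemmas. Put $K:=\begin{smallbmatrix}G\\ D\end{smallbmatrix}$, which is a closed operator on $\dom D$. Let $P$ be the projector onto $\ker(AH)$ that is orthogonal for $\langle\cdot,\cdot\rangle_H$.

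\begin{corollary}
\label{cor:kernel}
Under {\rm (A1)--(A3)}, $T(t)x\to Px$ as $t\to\infty$ for every $x\in Z$. An estimate
\begin{align}
\label{eq:conv}
\|T(t)x-Px\|\leq ce^{-\alpha t}\|x-Px\|,\qquad x\in Z,\ t\geq0,
\end{align}
with $c,\alpha>0$ holds if and only if $\ran K$ is closed. In particular, the semigroup is strongly stable if and only if $K$ is injective, and exponentially stable if and only if $K$ is bounded below. The range of $K$ is closed in each of the following cases:
\begin{itemize}
\item[\rm (i)] $G=0$ and $\ran D^*$ is closed;
\item[\rm (ii)] $\dom D$ with the graph norm is compactly embedded in $X_1$, that is, $(I_{X_1}+D^*D)^{-1}$ is compact.
\end{itemize}
\end{corollary}
\begin{proof}
The $H$-orthogonal complement of $\ker(AH)=H^{-1}\ker A$ is $Z_0:=(\ker A)^\perp=\overline{\ran(AH)}$. The semigroup fixes $\ker(AH)$ pointwise and leaves $Z_0$ invariant. By Lemma~\ref{lem:decay} it is strongly stable on $Z_0$, which is the first claim.

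A closed operator has closed range if and only if it is bounded below on the part of its domain that is orthogonal to its kernel. Hence Lemma~\ref{lem:ker} and $A(u,0)=(-Gu,Du)$ show that $\ran K$ is closed if and only if $\ran A$ is closed. In that case each $x_0\in Z_0$ equals $AHz_0$ for some $z_0$ with $\|z_0\|_H\leq c_1\|x_0\|_H$. Then \eqref{eq:decay} gives $\|T(t)|_{Z_0}\|\to0$, and \eqref{eq:conv} follows. Conversely, \eqref{eq:conv} implies $x_0=-AH\int_0^\infty T(t)x_0\,dt$ for $x_0\in Z_0$, so $\ran A=Z_0$ is closed. The two characterizations follow because $P=0$ holds exactly when $K$ is injective.

Case (i) is the closed range theorem. In case (ii), suppose that $Ku_n\to0$ for unit vectors $u_n\perp\ker K$. A subsequence converges to a unit vector $u\perp\ker K$. Since $K$ is closed, $Ku=0$, which is a contradiction.
\end{proof}

Case (i) contains the decay theorem of \cite{EggKL24}, with the two components interchanged. Case (ii) gives the stability statements of \cite[Proposition~2.10 and Corollary~2.11~(ii)]{GerH24}, where the former has to be read with $R$ uniformly positive.

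\begin{remark}
Two points in the arXiv version of \cite{GerH24} need correction. Neither affects the truth of Proposition~2.9 there.
\begin{itemize}
\item[\rm (a)] Its proof reuses a solution of the Lyapunov inequality for $G=0$, $R=r_0I_{X_2}$ for all larger $G$ and $R$. This would give a decay rate independent of $R$. But for $X_1=X_2=\C$, $D=1$, $G=0$ and $R=r$, the eigenvalues of $A$ solve $\lambda^2+r\lambda+1=0$, and one of them tends to zero as $r\to\infty$.
\item[\rm (b)] Corollary~2.11~(i) there omits the condition $G=0$ of our case {\rm (i)}, and it fails for general $G$. If $D=0$, $H=I_Z$, and $G$ is injective with $0$ in its spectrum, then $\ker A=\{0\}$ and $\|T(t)\|=1$ for all $t$.
\end{itemize}
\end{remark}

\begin{remark}
\label{rem:ext}
As in \cite{Wau26a}, one may allow any bounded $R$ with $\re\langle Rv,v\rangle\geq r_0\|v\|^2$. Then $A^*$ has the form \eqref{eq:ph} with $-D,R^*$ in place of $D,R$. So $AH$ is still a generator, and Lemma~\ref{lem:ker} follows by computing the kernels of $A$ and $A^*$ in the same way. After taking real parts, \eqref{eq:two} acquires the additional term $\re\langle q,(R^*-R)(Hz)_2\rangle$. By \eqref{eq:one} for $x$ and for $z$ and the Cauchy--Schwarz inequality, its integral has modulus at most $\frac{1}{2r_0}\|R-R^*\|\|x_0\|_H\|z_0\|_H$. Hence only the first constant in \eqref{eq:decay} changes.
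\end{remark}

\section{Application to distributed transmission line networks}
\label{sec:TL}

We recover the conclusions of \cite[Section~4]{GerH24} on voltage controlled and node based current controlled networks with zero input. Consider a finite connected graph with vertex set $V$, whose edges $e\in E\neq\emptyset$ are intervals $[0,\ell_e]$. The $\C^d$-valued voltages and currents obey the telegraph equations
\[
C_e\,\partial_tU_e=-\partial_\xi I_e-G_eU_e,\qquad L_e\,\partial_tI_e=-\partial_\xi U_e-R_eI_e.
\]
The coefficients are bounded measurable functions with nonnegative matrix values, and $C_e$, $L_e$, $R_e$ are uniformly positive. The voltage is continuous at all vertices and vanishes on a set $V_0\subseteq V$. Kirchhoff's current law holds on $V\setminus V_0$.

Let $X_1=X_2=\bigoplus_{e\in E}L^2([0,\ell_e],\C^d)$. Let $D=-\partial_\xi$ act on the edgewise $H^1$ functions that satisfy the voltage conditions. Integration by parts shows that $D^*=\partial_\xi$ on the edgewise $H^1$ functions that satisfy the current law on $V\setminus V_0$. With $z=(CU,LI)$ and $H=\diag(C^{-1},L^{-1})$, the network takes the form \eqref{eq:ph}, and (A1)--(A3) hold.

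\begin{corollary}
Every solution of this network converges exponentially to a stationary state. The network is exponentially stable if and only if $V_0\neq\emptyset$, or no nonzero $a\in\C^d$ satisfies $G_e(\xi)a=0$ for all $e\in E$ and almost all $\xi$.
\end{corollary}
\begin{proof}
Rellich's theorem gives case (ii) of Corollary~\ref{cor:kernel}. Since the graph is connected, $\ker D$ consists of the constant functions if $V_0=\emptyset$, and it is trivial otherwise. So the stated condition is the injectivity of $K$.
\end{proof}

\begin{thebibliography}{DIW24}

\bibitem[BMi64]{BraMi64}
R.~K. Brayton and W.~L. Miranker.
\newblock A stability theory for nonlinear mixed initial boundary value problems.
\newblock {\em Arch.\ Rational Mech.\ Anal.}, 17:358--376, 1964.

\bibitem[BMo64]{BraMo64}
R.~K. Brayton and J.~K. Moser.
\newblock A theory of nonlinear networks.~I.
\newblock {\em Quart.\ Appl.\ Math.}, 22:1--33, 1964.

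\bibitem[DIW24]{DohIW24}
T.~Dohnal, M.~Ionescu-Tira, and M.~Waurick.
\newblock Well-posedness and exponential stability of nonlinear Maxwell equations for dispersive materials with interface.
\newblock {\em J.\ Differential Equations}, 383:24--77, 2024.

\bibitem[EK18]{EggK18}
H.~Egger and T.~Kugler.
\newblock Damped wave systems on networks: exponential stability and uniform approximations.
\newblock {\em Numer.\ Math.}, 138:839--867, 2018.

\bibitem[EKL24]{EggKL24}
H.~Egger, S.~Kurz, and R.~L\"oscher.
\newblock On the exponential stability of uniformly damped wave equations and their structure-preserving discretization.
\newblock {\em Results Appl.\ Math.}, 24:100502, 2024. arXiv:2311.18084.

\bibitem[EN00]{EngN00}
K.-J. Engel and R.~Nagel.
\newblock {\em One-Parameter Semigroups for Linear Evolution Equations}.
\newblock Springer, 2000.

\bibitem[GH24]{GerH24}
H.~Gernandt and D.~Hinsen.
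\newblock Stability and passivity for a class of distributed port-Hamiltonian networks.
\newblock {\em SIAM J.\ Control Optim.}, 2024. doi:10.1137/22M1539174, arXiv:2212.02792.

\bibitem[JZ12]{JacZ12}
B.~Jacob and H.~Zwart.
\newblock {\em Linear Port-Hamiltonian Systems on Infinite-dimensional Spaces}.
\newblock Birkh\"auser, Basel, 2012.

\bibitem[Tro15]{Tro15}
S.~Trostorff.
\newblock Exponential stability for second order evolutionary problems.
\newblock {\em J.\ Math.\ Anal.\ Appl.}, 429(2):1007--1032, 2015.

\bibitem[Wau26a]{Wau26a}
M.~Waurick.
\newblock Exponential stability for Maxwell-type systems revisited.
\newblock {\em arXiv:2603.11999}, 2026.

\bibitem[Wau26b]{Wau26b}
M.~Waurick.
\newblock Block operator matrix techniques for stability properties of hyperbolic equations.
\newblock {\em arXiv:2603.12005}, 2026.

\end{thebibliography}

\end{document}
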